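# ON STABLE SETS OF ORDERED SUBMODULAR COST GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost games of Faigle and Kern, which are given by weakly increasing submodular functions on the antichains of a finite order, are studied with respect to von Neumann–Morgenstern stability. With every loopless directed graph on $n$ nodes with at least one arc, such a game with $2n+6$ players is associated that has a stable set if and only if the graph has a kernel. The order has three levels and the cost function is integral and increasing. In contrast to convex games, ordered submodular games may therefore have no stable set at all, and the existence problem is NP-hard. On the positive side, a modularity condition along the standard partition of the order implies that the core is stable. The condition is necessary when the order without its lowest level consists of parallel chains, but not in general.

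*Mathematics Subject Classification.* 91A12, 90C27.

*Key words and phrases.* Core, stable set, greedy algorithm, kernel of a directed graph, order, submodular.

## 1. Introduction

This paper deals with two questions about the ordered submodular cost games of Faigle and Kern [2000]. In these games the players are partially ordered, a weakly increasing submodular function gives the costs of the antichains, and a coalition pays for a cheapest partition into antichains. The model was designed to keep two features of the *convex* games of Shapley [1971]: the core is non-empty, and linear functions can be optimized over it greedily. Shapley established a third feature. The core of a convex game is a *stable set* in the sense of von Neumann and Morgenstern [1944], and hence the only one. When is the core of an ordered submodular game stable? And if it is not, does the game have some other stable set?

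The first question has been settled for assignment games by Solymosi and Raghavan [2001] and for coloring games on perfect graphs by Bietenhader and Okamoto [2006]. As to the second, Núñez and Rafels [2013] proved that every assignment game has a stable set. On the other hand, Lucas [1969] found a 10-person game without one, and Shapley and Shubik [1969] turned it into a totally balanced game. Deng and Papadimitriou [1994] raised the question of the complexity of the existence problem. Ordered submodular games are much more special than totally balanced games, and one might expect the greedy algorithm to supply them with a stable set.

Our main result shows that this expectation is wrong. In Section 2, we use the standard partition of the order to compute the largest amount that a core vector can charge to an antichain. This leads in Section 3 to a *level modularity* condition, which holds exactly when the game and all subgames obtained by deleting top levels have stable cores. For orders with two levels, and for the parallel chains of Queyranne *et al.* [1998], it characterizes the stability of the core itself.

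In Section 4, we encode a directed graph in a game on an order with three levels so that the game has a stable set if and only if the graph has a kernel. The device that produces cyclic domination is taken from Lucas. The difficulty is to make it compatible with submodularity, under which the union of two profitable coalitions is profitable again. Section 5 derives a 12-person ordered submodular game without a stable set and the NP-hardness of the existence problem. It also applies the stability criterion to assignment games with many sides.

## 2. The Core and the Standard Partition

In this section, we fix the notation and determine the maximum of $x(A)$ over the core for each antichain $A$.

Let $P=(E,\le)$ be a finite non-empty order and $\mathcal A$ its collection of antichains. We write $id(S)$ for the ideal generated by $S\subseteq E$. For $A,B\in\mathcal A$, the antichains $A\vee B$ and $A\wedge B$ consist of the maximal elements of $id(A)\cup id(B)$ and of $id(A)\cap id(B)$, respectively.

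Throughout, $f:\mathcal A\to\mathbb R$ satisfies $f(\emptyset)=0$ and is *submodular*, *i.e.*,
$$f(A\vee B)+f(A\wedge B)\le f(A)+f(B).$$
Moreover, $f$ is *weakly increasing*: $f(A\cup e)\ge f(A)$ holds whenever $A\cup e\in\mathcal A$ and $e$ has at least two upper neighbors. This is certainly the case if $f$ is *increasing*, *i.e.*, if $id(A)\subseteq id(B)$ implies $f(A)\le f(B)$.

The *ordered submodular game* $(E,\bar f)$ assigns to $S\subseteq E$ the minimum cost $\bar f(S)$ of a partition of $S$ into antichains. A vector $x\in\mathbb R^E$ is *feasible* if $x(A)=\sum_{e\in A}x_e\le f(A)$ for all $A\in\mathcal A$. The antichains for which equality holds are *tight* for $x$.

The *standard partition* of $E$ consists of the *levels* $P_0,\dots,P_\ell$, where $P_j$ is the set of maximal elements of the ideal
$$E^j:=E\setminus(P_0\cup\dots\cup P_{j-1}).$$
We put $P_{\ell+1}=E^{\ell+1}=\emptyset$. A linear extension $\pi$ is *standard* if it lists the levels in the order $P_\ell,\dots,P_0$. The *greedy vector* $x^\pi$ is defined by requiring that the maximal elements of each initial segment of $\pi$ form a tight antichain.

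We use one result of Faigle and Kern [2000, Theorem 2.1]: under our assumptions, *every greedy vector is feasible*. If $\pi$ is standard, all levels are tight for $x^\pi$. Hence
$$F:=\bar f(E)=\sum_j f(P_j).$$
The *core* of the game consists of the feasible vectors $x$ with $x(E)=F$. It contains $x^\pi$ for every standard $\pi$, and all levels are tight for all core vectors.

It is convenient to work with the operation
$$A\sqcap B:=(A\cap id(B))\cup(B\cap id(A))$$
of Krüger [2000]. The following observation is known, and we include the short argument.

**Lemma 2.1.** *For all $A,B\in\mathcal A$ and $x\in\mathbb R^E$, the function $d=f-x$ satisfies*
$$d(A\vee B)+d(A\sqcap B)\le d(A)+d(B).$$
*In particular, the tight antichains of a feasible vector are closed under $\vee$ and $\sqcap$.*

*Proof:* The incidence vectors satisfy $1_A+1_B=1_{A\vee B}+1_{A\sqcap B}$. So it suffices to consider $x=0$. We have $A\sqcap B\subseteq A\wedge B$, and any further element $e$ of $A\wedge B$ lies strictly below a member of $A$ and a member of $B$. If $e$ had only one upper neighbor, that neighbor would lie in $id(A)\cap id(B)$, contrary to the maximality of $e$. Thus $f(A\sqcap B)\le f(A\wedge B)$. ◇

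For $S\subseteq P_j$, set
$$S':=P_{j+1}\cap id(S),\qquad [S]_j:=S\cup(P_{j+1}\setminus S'),\qquad \varphi_j(S):=f([S]_j)-f(P_{j+1}).$$
So $[S]_j=S\vee P_{j+1}$ is the antichain generating the ideal $S\cup E^{j+1}$. Because $[S\cap T]_j=([S]_j\sqcap[T]_j)\vee P_{j+1}$, Lemma 2.1 yields for every core vector:
$$\text{if $[S]_j$ and $[T]_j$ are tight, then $[S\cap T]_j$ is tight.}\tag{1}$$

The *shadows* $A_j\subseteq P_j$ of an antichain $A$ are given by
$$A_0:=A\cap P_0,\qquad A_{j+1}:=(A\cap P_{j+1})\cup(A_j)'.$$
We define
$$\psi(A):=\sum_j\varphi_j(A_j).$$

**Lemma 2.2.** *Every core vector $x$ and every antichain $A$ satisfy*
$$\psi(A)-x(A)=\sum_j\big(f([A_j]_j)-x([A_j]_j)\big)\ \ge\ 0.\tag{2}$$
*For any antichains $A^1\subseteq\dots\subseteq A^r$, there is a core vector $x$ with $x(A^i)=\psi(A^i)$ for all $i$.*

*Proof:* The union defining $A_{j+1}$ is disjoint, since each element of $(A_j)'$ lies strictly below an element of $A$. Therefore
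$$1_A=\sum_j\big(1_{A_j}-1_{(A_j)'}\big)=\sum_j\big(1_{[A_j]_j}-1_{P_{j+1}}\big).$$
As the levels are tight, (2) follows.

In each level, the shadows $A^1_j\subseteq\dots\subseteq A^r_j$ are nested. So there is a standard linear extension $\pi$ in which all the ideals $A^i_j\cup E^{j+1}$ are initial segments. For $x=x^\pi$ and $A=A^i$, every term of the sum in (2) vanishes. ◇

Thus $\psi(A)$ is the maximum of $x(A)$ over the core, and the *defect* $\delta(A):=f(A)-\psi(A)$ is nonnegative. We call $A$ *exact* if $\delta(A)=0$.

**Lemma 2.3.** *Let $A\neq\emptyset$ be an antichain, let $j$ be the smallest index with $S:=A\cap P_j\ne\emptyset$, and set $A^\downarrow:=(A\setminus S)\cup S'$. Then $A^\downarrow$ is an antichain in $E^{j+1}$, and*
$$\delta(A^\downarrow)\ \le\ \delta(A)\ \le\ \delta(A^\downarrow)+f(S)-f(S')-\varphi_j(S).$$
*The second inequality is an equality if $A=S$.*

*Proof:* We have $A\sqcap P_{j+1}=A^\downarrow$ and $A\vee P_{j+1}=[S]_j$. The antichains $A$ and $A^\downarrow$ have the same shadows in $E^{j+1}$. So $\psi(A)=\varphi_j(S)+\psi(A^\downarrow)$, which gives the last assertion. The first inequality is Lemma 2.1 for the pair $(A,P_{j+1})$. The second is Lemma 2.1 for the pair $(S,A^\downarrow)$, since $S\vee A^\downarrow=A$ and $S\sqcap A^\downarrow=S'$. ◇

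## 3. Stability of the Core

In this section, we relate the stability of the core to the exactness of antichains.

An *imputation* is a vector $y\in\mathbb R^E$ with $y(E)=F$ and $y_e\le f(e)$ for all $e\in E$. The imputation $x$ *dominates* the imputation $y$ *via* the coalition $S\ne\emptyset$ if
$$x_e<y_e\ \text{ for all } e\in S\qquad\text{and}\qquad x(S)\ge\bar f(S).$$
In that case some block $A$ of a cheapest partition of $S$ satisfies $x(A)\ge f(A)$. So we need only consider domination via antichains $A$ with $x(A)\ge f(A)$. Note that then $y(A)>f(A)$.

A set $\mathcal K$ of imputations is *stable* if no member of $\mathcal K$ dominates another and every imputation outside $\mathcal K$ is dominated by a member of $\mathcal K$. Core vectors are undominated and hence belong to every stable set. In particular, a stable core is the only stable set.

The next lemma adapts the extension argument of Shapley [1971] and of Kikuta and Shapley [1986].

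**Lemma 3.1.** *Let $y$ be an imputation and $B$ an inclusionwise minimal antichain with $y(B)>\psi(B)$. If $B$ is exact, then some core vector dominates $y$.*

*Proof:* For $C,D\subseteq B$, Lemma 2.2 provides a core vector $x$ with
$$\psi(C\cap D)+\psi(C\cup D)=x(C)+x(D)\le\psi(C)+\psi(D).$$
So $\psi$ is an ordinary submodular function on the subsets of $B$. Lower all components of $y$ in $B$ by the same positive amount so that the resulting vector $z\in\mathbb R^B$ has sum $\psi(B)$. By the minimality of $B$, the vector $z$ lies in the base polytope of this submodular function.

Each vertex of the base polytope is the vector that agrees with $\psi$ on some maximal chain of subsets of $B$ (Edmonds [1970]). By Lemma 2.2, it extends to a core vector. Hence $z$ extends to a core vector as well. Since $z(B)=\psi(B)=f(B)$, this core vector dominates $y$ via $B$. ◇

We say that $f$ is *modular at level $j$* if
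$$f(S)+f(P_{j+1})=f([S]_j)+f(S')\qquad\text{for all }S\subseteq P_j,\tag{3}$$
*i.e.*, if $\varphi_j(S)=f(S)-f(S')$ for all $S\subseteq P_j$. This is always true for $j=\ell$. If it is true for all $j$, then $f$ is *level modular*. An order *consists of parallel chains* if it is a disjoint union of chains with no comparabilities between them.

**Proposition 3.1.** *Assume that $f$ is not level modular, and let $j$ be the largest index for which (3) fails. If $P_0\cup\dots\cup P_j$ consists of parallel chains, then the core is not stable.*

*Proof:* By Lemma 2.3 and induction, all antichains in $E^{j+1}$ are exact. Hence a subset of $P_j$ is exact if and only if it satisfies the equation in (3). Let $S\subseteq P_j$ be an inclusionwise minimal set that is not exact. Then $\emptyset\ne S\ne P_j$.

The parallel chain through an element of $P_j$ meets each of the levels $P_0,\dots,P_j$. For $T\subseteq P_j$, let $\hat T\subseteq P_0$ be the set of top elements of the chains through $T$. The shadow of $\hat T$ in $P_j$ is $T$. By (2), a core vector that attains $\psi$ on $\hat T$ also attains $\psi$ on $T$ and on $T'$.

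Let $\emptyset\ne T\subsetneq S$. Choose a core vector $x$ that attains $\psi$ on $\widehat{S\setminus T}$ and on $\hat S$, and put $d=f-x$. The antichains $S\setminus T$ and $S'$ are exact and therefore tight. Suppose that $[T]_j$ is tight too. Since $T$ satisfies the equation in (3), we have $d(T)-d(T')=d([T]_j)=0$. Lemma 2.1 then gives
$$d(T\vee S')\le d(T)+d(S')-d(T')=0.$$
So $S=(S\setminus T)\vee(T\vee S')$ is tight, although $S$ is not exact. Thus $[T]_j$ is not tight.

Averaging over $T$, we obtain a core vector $x$ with $x(\hat S)=\psi(\hat S)$ for which no $[T]_j$ with $\emptyset\ne T\subsetneq S$ is tight. (If $|S|=1$, any core vector attaining $\psi(\hat S)$ will do.) Let $C$ and $C^*$ be the parallel chains through elements $e\in S$ and $e^*\in P_j\setminus S$, and set
$$y:=x+\varepsilon(1_C-1_{C^*}).$$
Here $\varepsilon>0$ is smaller than all positive values of $\psi-x$ and of $\delta$. Since $|C|=|C^*|$, we have $y(E)=F$.

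We claim that every antichain $A$ with $y(A)>\psi(A)$ has a non-exact subset $B$ with
$$y(B)-\psi(B)=y(A)-\psi(A)=\varepsilon.\tag{4}$$
Indeed, by the choice of $\varepsilon$, such an $A$ meets $C$, misses $C^*$ and satisfies $x(A)=\psi(A)$. So $e\in A_j$, and all $[A_k]_k$ are tight for $x$. By (1), $[A_j\cap S]_j$ is tight, which forces $S\subseteq A_j$. Hence $A$ meets each of the chains through $S$. Let $B$ consist of the elements of $A$ on these chains.

The shadows of $B$ are $B_k=A_k\cap\hat S_k$ for $k\le j$ and $B_k=\hat S_k$ for $k\ge j$. So (1) and (2) yield $x(B)=\psi(B)$, which proves (4). Repeated application of $\downarrow$ turns $B$ into $S$. Thus $\delta(B)\ge\delta(S)>0$ by Lemma 2.3, and the claim is proved.

For a singleton $A$, the claim gives $A=B$ and $y(A)=\psi(A)+\varepsilon<f(A)$. So $y$ is an imputation. It is not in the core because $y(S)>\psi(S)$.

Suppose a core vector $z$ dominates $y$ via $A$. Then $z(A)=f(A)=\psi(A)<y(A)$. So $A$ is exact, and the set $B$ in (4) is a proper subset of $A$. We arrive at the contradiction
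$$\varepsilon=y(A)-z(A)>y(B)-z(B)\ge\varepsilon.$$
◇

**Theorem 3.1.** *If $f$ is submodular and weakly increasing, the following statements are equivalent:*

(i) *$f$ is level modular.*

(ii) *Every antichain is exact.*

(iii) *For $j=0,\dots,\ell$, the subgame on $E^j$ has a stable core.*

*Proof:* (i) implies (ii) by Lemma 2.3 and induction. Conversely, (ii) implies (i) by the case $A=S$ of that lemma.

An imputation $y$ outside the core satisfies $y(A)>f(A)\ge\psi(A)$ for some antichain $A$. So (ii) and Lemma 3.1 show that the core is stable. Submodularity, weak increase and (i) all pass to the ideal $E^j$, whose levels are $P_j,\dots,P_\ell$. Hence (i) implies (iii).

If (i) fails, let $j$ be the largest index violating (3). In the subgame on $E^j$, the antichain $P_j$ is the top level. So Proposition 3.1 applies to this subgame and refutes (iii). ◇

**Corollary 3.1.** *If $f$ is level modular, the core is the unique stable set. If $E\setminus P_\ell$ consists of parallel chains, and in particular if $P$ has at most two levels, the core is stable if and only if $f$ is level modular.* ◇

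**Remark.** For $\ell=0$, condition (3) always holds and we recover Shapley's theorem. If $f(A)=1$ for all $A\ne\emptyset$, then $\psi(A)=1$ precisely when $A$ meets a chain of maximum size. So (ii) says that every element lies in such a chain. This is the condition of Bietenhader and Okamoto [2006] for the comparability graph of $P$. ◇

The hypothesis on the order in the second part of Corollary 3.1 cannot be dropped.

**Example.** Let $P$ be the rooted forest on 12 elements generated by $t_i<a_i<r_i$ and $s_i<r_i$ for $i=1,2,3$. Put $S=\{s_1,s_2,s_3\}$ and $T=\{t_1,t_2,t_3\}$. Let $\gamma$ take the values $0,2,3,3$ on $0,1,2,3$. The function
$$f_0(A)=\gamma(|id(A)\cap S|)+\gamma(|id(A)\cap T|)$$
is submodular and level modular. Obtain $f$ from $f_0$ by raising the value at $S$ from 3 to 4.

Submodularity need only be checked on quadruples of ideals $I$, $I\cup e$, $I\cup e^*$, $I\cup e\cup e^*$. If $S$ is the smallest or the largest of the four, the inequality for $f_0$ has slack 1. So $f$ is submodular, and it is weakly increasing because no element has two upper neighbors. The functions $\varphi_j$ are unchanged. Thus $\psi=f_0$ and $F=15$, and $S$ is the only antichain that is not exact.

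Let $y$ be an imputation not dominated by the core. By Lemma 3.1, the only possible minimal antichain with $y(B)>\psi(B)$ is $B=S$. The six antichains
$$\{r_i\}\cup\{s_k,t_k\mid k\ne i\}\qquad\text{and}\qquad\{r_i\}\cup\{s_k,a_k\mid k\ne i\}$$
do not contain $S$, and each has cost 6. Adding their inequalities gives $2y(E)+2y(S)\le36$, *i.e.*, $y(S)\le3=\psi(S)$. So $y$ lies in the core. The core is therefore stable although $f$ is not level modular. ◇

## 4. Stable Sets and Kernels of Directed Graphs

In this section, $\Gamma=(V,W)$ is a directed graph without loops or parallel arcs that has $n$ nodes and $m\ge1$ arcs. A *kernel* of $\Gamma$ is a set $N\subseteq V$ such that no arc joins two members of $N$ and every $i\notin N$ is entered by an arc $(j,i)$ with $j\in N$. We construct a game whose stable sets reflect the kernels of $\Gamma$.

The players are $s_1,s_2,a_1,a_2,r_1,r_2$ and the elements of $H=\{i^+,i^-\mid i\in V\}$. The order is generated by
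$$h<a_k<r_k\quad\text{and}\quad s_k<r_k\qquad(h\in H,\ k=1,2).$$
Its levels are $P_0=\{r_1,r_2\}$, $P_1=\{a_1,a_2,s_1,s_2\}$ and $P_2=H$. With $S:=\{s_1,s_2\}$, the maximal antichains are
$$H\cup S,\qquad P_1,\qquad\{r_1,a_2,s_2\},\qquad\{r_2,a_1,s_1\},\qquad P_0.$$

Let $b:=n+2m+1$, and give the 2-element subsets of $V$ the weights $b,2b,4b,\dots$ in any order. For $D\subseteq V$, let $\beta(D)$ be the total weight of the 2-element subsets of $D$. So $\beta(D)$ is a multiple of $b$, it vanishes exactly if $|D|\le1$, and any positive value of $\beta$ is attained by only one set.

Each $T\subseteq H$ has the form $T=U^+\cup D^-$ with $U,D\subseteq V$. We set
$$g(T):=(R+1)|T|-|U\cap D|,\qquad v(T):=\beta(D)+2\,|W\cap(U\times D)|,$$
where $R:=v(H)=\beta(V)+2m$. Let $G:=g(H)=(2R+1)n$. For an antichain $A$ with $I=id(A)$ and $T=I\cap H$, define
$$f(A):=\begin{cases}g(T)+R\,|I\cap S|&\text{if }S\not\subseteq I,\\ g(T)+2R-v(T)&\text{if }S\subseteq I.\end{cases}\tag{5}$$

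**Lemma 4.1.** *The function $f$ is integral, increasing and submodular. Every antichain that does not contain $S$ is exact.*

*Proof:* As a function of $I$, $f$ is the modular function $(R+1)|I\cap H|+R|I\cap S|$ minus a nonnegative combination of indicator functions of conditions "$Q\subseteq I$". These indicator functions are supermodular, so $f$ is submodular. Adding an element of $H$ to $I$ changes $f$ by at least $(R+1)-1-R=0$. Adding an element of $S$ changes it by at least $R-R=0$, and the other elements do not change it. So $f$ is increasing.

From (5) we obtain $\varphi_0=0$ and $\varphi_2=g$. Moreover, $\varphi_1(Q)$ equals $R$ if $Q$ meets $S$ and $0$ otherwise. The shadows of $A$ are the sets $I\cap P_j$. Hence $\delta(A)=R-v(T)$ if $S\subseteq I$, and $\delta(A)=0$ otherwise. If $S\subseteq I$ but $S\not\subseteq A$, then $A$ contains some $r_k$. So $T=H$ and $\delta(A)=0$. ◇

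Note that the non-empty subsets of $\{a_1,a_2\}$ cost $G$. An antichain costs $G+R$ if it contains some $r_k$ or meets both $S$ and $\{a_1,a_2\}$. In particular, $F=3G+2R$.

Let $X$ be the set of imputations $y$ with $y(A)\le f(A)$ for all antichains $A\not\supseteq S$. By Lemmas 3.1 and 4.1, *every imputation outside $X$ is dominated by a core vector.*

**Lemma 4.2.** *$X$ consists of the vectors $y$ of the form*
$$y_{i^+}=R+1-u_i,\qquad y_{i^-}=R+u_i,$$
$$y_{s_k}=R-\sigma_k,\qquad y_{a_k}=\alpha_k,\qquad y_{r_{3-k}}=G+\sigma_k-\alpha_k,$$
*where, with $\sigma=\sigma_1+\sigma_2$ and $\alpha=\alpha_1+\alpha_2$,*
$$0\le u_i\le1,\qquad\sigma_k\ge0,\qquad\alpha_k\ge0,\qquad G-R+\sigma\le\alpha\le G.\tag{6}$$

*Proof:* The antichains $\{r_1,a_2,s_2\}$, $\{r_2,a_1,s_1\}$ and $\{i^+,i^-\}$ $(i\in V)$ partition $E$ at total cost $2(G+R)+(2R+1)n=F$. So they are all tight for $y\in X$, and $y$ has the stated form. The conditions (6) are, in this order, the inequalities for the singletons in $H$, for $\{s_k\}$, for $\{r_{3-k},s_k\}$, for $\{r_1,r_2\}$ and for $\{a_1,a_2\}$.

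Conversely, (6) implies $\sigma\le R$ and $y\ge0$. An antichain with exactly one $r_k$ lies in a tight antichain of the same cost, so its inequality holds. The inequality for $\{r_1,r_2\}$ is part of (6). Every other antichain $A\not\supseteq S$ lies in some $\{a_1,a_2,s_k\}$ or $H\cup s_k$. Its inequality follows from $\alpha\le G$, $y_{s_k}\le R$ and $y(T)\le g(T)$ for $T\subseteq H$. ◇

We write $u_i(y)$, $\sigma_k(y)$, *etc.* for the parameters of $y\in X$, and put $J(y):=\{i\in V\mid u_i(y)>0\}$. Let
$$X_0:=\{y\in X\mid\alpha(y)=G-R+\sigma(y)\}.$$
Since $G>R$, any choice of $u\in[0,1]^V$ and $\sigma_1,\sigma_2\ge0$ with $\sigma\le R$ is realized by a member of $X_0$.

Let $x,y\in X$. Substitution into (5) shows that $x$ dominates $y$ via $S\cup U^+\cup D^-$ if and only if
$$\begin{aligned}
&\sigma_k(x)>\sigma_k(y)\quad(k=1,2),\\
&u_i(x)>u_i(y)\quad(i\in U),\qquad u_i(x)<u_i(y)\quad(i\in D),\\
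&\sigma(x)+\sum_{i\in U}u_i(x)+\sum_{i\in D}\big(1-u_i(x)\big)\le v(U^+\cup D^-).
\end{aligned}\tag{7}$$
In this case $U$ and $D$ are disjoint and $v(U^+\cup D^-)\ge\sigma(x)>0$. It follows that
$$\emptyset\ne D\subseteq J(y),\qquad U\subseteq J(x),\qquad\sigma(y)<\sigma(x)\le\beta(D)+2m.\tag{8}$$

If $y\in X_0$, then (7) is the only way in which $x\in X$ can dominate $y$. Indeed, an antichain with $y(A)>f(A)$ must contain $S$. If it also contained some $a_k$, we would have $y(A)\le2R-\sigma(y)+\alpha(y)=G+R=f(A)$.

We divide $X_0$ into four classes. A vector $y\in X_0$ with $J=J(y)$ is

- *safe* if $J=\emptyset$ or $\sigma(y)\ge\beta(J)+2m$;
- *lost* if $|J|\ge2$ and $\sigma(y)<\beta(J)-n$;
- *critical* if $|J|\ge2$ and $\beta(J)-n\le\sigma(y)<\beta(J)+2m$;
- *axial* if $|J|=1$ and $\sigma(y)<2m$.

A vector $y\in X_0$ is *active at $i$* if $J(y)=\{i\}$ and $\sigma(y)+u_i(y)\le1$. Such a vector has $\sigma(y)<1$ and is thus axial.

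**Lemma 4.3.** *No member of $X$ dominates a safe vector. Every lost vector and every imputation outside $X_0$ is dominated by a safe vector. Consequently, every stable set contains all safe vectors, lies in $X_0$ and contains no lost vector.*

*Proof:* The first assertion follows from (8).

For a core vector, the inequality for $H\cup S$ gives $\sigma\ge R$. So $\sigma=R=\beta(V)+2m$ and $\alpha=G$ by (6). Hence all core vectors are safe, which takes care of the imputations outside $X$.

Let $y\in X\setminus X_0$. For small $\varepsilon>0$, we have
$$\lambda:=\frac{G-R+\sigma(y)+2\varepsilon}{\alpha(y)}<1.$$
The parameters $u(x)=0$, $\sigma_k(x)=\sigma_k(y)+\varepsilon$ and $\alpha_k(x)=\lambda\alpha_k(y)$ define a safe vector $x$. The antichain $A=S\cup\{a_k\mid\alpha_k(y)>0\}$ satisfies $x(A)=G+R=f(A)$, and $x$ dominates $y$ via $A$.

Let $y$ be lost and $J=J(y)$. Choose $x\in X_0$ with $u(x)=0$, $\sigma_k(x)>\sigma_k(y)$ for $k=1,2$, and $\sigma(x)=\beta(J)-n$. Then $x$ is safe, and (7) holds with $(U,D)=(\emptyset,J)$.

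Finally, a stable set contains the core and therefore lies in $X$. So none of its members dominates a safe vector. It must then contain all safe vectors and nothing that they dominate. ◇

**Lemma 4.4.** *Let $x,y\in X_0$, and assume that $x$ is not lost.*

(a) *If $y$ is critical and (7) holds, then $D=J(y)$. Moreover, either $x$ is safe, or $J(x)=J(y)$ and $U=\emptyset$.*

(b) *If $y$ is axial with $J(y)=\{i\}$, then $x$ dominates $y$ if and only if $\sigma_k(x)>\sigma_k(y)$ for $k=1,2$ and $x$ is active at some $j$ with $(j,i)\in W$.*

*Proof:* (a) Put $J=J(y)$. By (8),
$$\beta(J)-n<\sigma(x)\le\beta(D)+2m\le\beta(J)+2m.$$
The values of $\beta$ are multiples of $b>n+2m$. So $\beta(D)=\beta(J)>0$, *i.e.*, $D=J$. If $x$ is neither safe nor lost, then also
$$\beta(J(x))-n\le\sigma(x)<\beta(J(x))+2m.$$
For the same reason, $\beta(J(x))=\beta(J)$ and thus $J(x)=J$. Then $U\subseteq J(x)\setminus D=\emptyset$.

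(b) Assume (7). By (8), we have $D=\{i\}$ and $\sigma(x)\le2m<b-n$. Since $x$ is not lost, $|J(x)|\le1$. Because $v(U^+\cup D^-)>0$, there is an arc $(j,i)$ with $U=J(x)=\{j\}$. The last line of (7) now reads $\sigma(x)+u_j(x)+1\le2$, *i.e.*, $x$ is active at $j$. Conversely, the stated conditions give (7) with $(U,D)=(\{j\},\{i\})$. ◇

**Theorem 4.1.** *The ordered submodular game defined by (5) has a stable set if and only if $\Gamma$ has a kernel.*

*Proof:* Assume first that $\mathcal K$ is a stable set. By Lemma 4.3, its members lie in $X_0$ and are not lost. Let
$$\Delta:=\{p\in\mathbb R^2\mid p\ge0,\ p_1+p_2<1\}.$$
For $p\in\Delta$, let $L(p)$ be the set of nodes $i$ for which $\mathcal K$ has a member $y$ that is active at $i$ and satisfies $\sigma_k(y)>p_k$ for $k=1,2$. Clearly, $p\le p'$ implies $L(p')\subseteq L(p)$. Choose $p^*\in\Delta$ so that $N:=L(p^*)$ has minimum cardinality. Then
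$$L(p)=N\qquad\text{for all }p\in\Delta\text{ with }p\ge p^*.\tag{9}$$

Suppose $(j,i)\in W$ with $i,j\in N$. Let $y\in\mathcal K$ be a witness for $i\in L(p^*)$. By (9), $j\in L(\sigma_1(y),\sigma_2(y))$. A witness $x\in\mathcal K$ for this dominates $y$ by Lemma 4.4(b), which is impossible.

Now let $i\notin N$. Choose $p\in\Delta$ with $p_k>p_k^*$ for $k=1,2$, and choose $y\in X_0$ with $\sigma_k(y)=p_k$, $J(y)=\{i\}$ and $u_i(y)=1-p_1-p_2$. Since $y$ is active at $i\notin L(p^*)$, it does not belong to $\mathcal K$. So some $x\in\mathcal K$ dominates $y$. By Lemma 4.4(b), there is an arc $(j,i)$ with $j\in L(p)=N$. Hence $N$ is a kernel.

Conversely, let $N$ be a kernel. For $y\in X_0$, put
$$\tau(y):=\sigma(y)+\sum_{i\in J(y)}\big(1-u_i(y)\big).$$
Define $\mathcal K=\mathcal K_0\cup\mathcal K_1\cup\mathcal K_2$ as follows:

- $\mathcal K_0$ consists of all safe vectors;
- $\mathcal K_1$ consists of the critical vectors $y$ with $\tau(y)\ge\beta(J(y))$ that are not dominated by a safe vector;
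- $\mathcal K_2$ consists of the axial vectors $y$ with $J(y)\subseteq N$ or $\sigma(y)\ge1$.

Suppose that $x\in\mathcal K$ dominates $y\in\mathcal K$. By Lemma 4.3, $y\notin\mathcal K_0$. If $y\in\mathcal K_1$, then $x$ is not safe. So Lemma 4.4(a) and (7) give $\tau(y)<\tau(x)\le\beta(J(y))$, a contradiction. If $y\in\mathcal K_2$ with $J(y)=\{i\}$, then $x$ is active at some $j$ with $(j,i)\in W$ by Lemma 4.4(b). So $x\in\mathcal K_2$ and $\sigma(y)<\sigma(x)<1$. This forces $i,j\in N$, again a contradiction.

It remains to show that $\mathcal K$ dominates every imputation $y\notin\mathcal K$. We may assume that no safe vector dominates $y$. By Lemma 4.3, $y$ is then critical or axial.

Let $y$ be critical and $J=J(y)$. Then $\tau(y)<\beta(J)$. Decrease all $u_i(y)$ with $i\in J$ slightly, and then increase both $\sigma_1(y)$ and $\sigma_2(y)$, so as to obtain the parameters of a vector $x$ with $J(x)=J$ and $\tau(x)=\beta(J)$. Since
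$$\beta(J)-n\le\sigma(x)\le\beta(J)\le R,$$
we can take $x\in X_0$, and $x$ is critical. It dominates $y$ with $(U,D)=(\emptyset,J)$.

Suppose a safe vector $z$ dominates $x$. By Lemma 4.4(a), it does so with a pair $(U,J)$. As $U$ is disjoint from $J$, we have $u_i(x)=u_i(y)=0$ for $i\in U$. So $z$ dominates $y$ with the same pair, contrary to our assumption. Hence $x\in\mathcal K_1$.

Finally, let $y$ be axial with $J(y)=\{i\}$. Then $i\notin N$ and $\sigma(y)<1$. Choose an arc $(j,i)$ with $j\in N$, and a vector $x$ that is active at $j$ and satisfies $\sigma_k(x)>\sigma_k(y)$ for $k=1,2$. Then $x\in\mathcal K_2$, and $x$ dominates $y$ by Lemma 4.4(b). ◇

**Remark.** Two ingredients of the construction are due to Lucas [1969]. His game has pairs of players who share a fixed amount. It also has three cyclically arranged coalitions with two common players, which correspond to our $S\cup\{j^+,i^-\}$ when $\Gamma$ is a directed triangle.

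These ingredients alone cannot work under submodularity. The subgame on the minimal elements $H\cup S$ is an ordinary submodular cost game, and its core is stable. The four players above them add no costs of their own, but they create the second cheapest partition of $E$ used in Lemma 4.2. This partition prevents an overcharge of $S$ from being passed on to $H$ as a discount. The weights $\beta$ then keep the unions of profitable coalitions from interfering with the arcs of $\Gamma$. ◇

## 5. Applications

A directed triangle has no kernel. So Theorem 4.1 answers our second question in the negative.

**Corollary 5.1.** *There is an integral increasing submodular function on the antichains of an order with 12 elements and three levels whose cost game has no stable set.* ◇

**Example.** For the directed triangle, we have $b=10$ and $R=76$. Let $\xi_e=1$ if $e\in id(A)$ and $\xi_e=0$ otherwise. Then (5) becomes
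$$\begin{aligned}
f(A)={}&\sum_{i=1}^3\big(77\xi_{i^+}+77\xi_{i^-}-\xi_{i^+}\xi_{i^-}\big)+76(\xi_{s_1}+\xi_{s_2})\\
&-\xi_{s_1}\xi_{s_2}\big(10\xi_{1^-}\xi_{2^-}+20\xi_{1^-}\xi_{3^-}+40\xi_{2^-}\xi_{3^-}\big)\\
&-2\xi_{s_1}\xi_{s_2}\big(\xi_{1^+}\xi_{2^-}+\xi_{2^+}\xi_{3^-}+\xi_{3^+}\xi_{1^-}\big).
\end{aligned}$$
◇

For general $\Gamma$, the function (5) is likewise a polynomial of degree 4 in the variables $\xi_e$. It has $O(n^2)$ terms, whose coefficients have $O(n^2)$ bits. Deciding whether a directed graph has a kernel is NP-complete (Chvátal [1973]). We conclude:

**Corollary 5.2.** *It is NP-hard to decide whether an ordered submodular game has a stable set. This holds even if the order has three levels and $f$ is increasing and explicitly given as a polynomial of degree 4 in the variables $\xi_e$, with integer coefficients in binary.* ◇

We next apply the criterion of Section 3 to assignment games with $d\ge2$ sides.

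**Example** (*Assortative markets*, cf. Martínez-de-Albéniz *et al.* [2020]). Each side has agents of types $1,\dots,n$. A team $\mathbf i=(i_1,\dots,i_d)$ with one agent from each side earns $p(\mathbf i)\ge0$, where $p$ is increasing and supermodular. Incomplete teams earn nothing.

Order the agents by type in $d$ parallel chains, and let $f$ be the negative of the earnings. If $A$ is incomplete, so is $A\wedge B$, and the submodular inequality reduces to $f(A\vee B)\le f(B)$. So $f$ is submodular on all antichains.

Condition (3) says here that $\varphi_j$ vanishes on the proper subsets of $P_j$. In that case Theorem 3.1 gives $f=\psi$, which means
$$p(\mathbf i)=p(t,\dots,t)\qquad\text{for }t=\min\{i_1,\dots,i_d\}.$$
Conversely, earnings of this form are level modular. By Corollary 3.1, *the core of an assortative market is stable if and only if the earnings of a team depend only on its lowest type.*

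For increasing $p$, this is the dominant diagonal condition, which requires $p(t,\dots,t)\ge p(\mathbf i)$ whenever $t$ occurs in $\mathbf i$. For general three-sided markets, Atay and Núñez [2019] showed this condition to be necessary, and proved sufficiency in the case of two agents per side. ◇

In the order of Section 4, the elements of $H$ have two upper neighbors, and the proof of Lemma 4.1 uses the fact that they lie below both $r_1$ and $r_2$. We do not know whether every submodular game on a rooted forest has a stable set.
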